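\documentclass[letterpaper,12pt]{article}
\title{\bf Real Solutions of the Likelihood Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{pr}[thm]{Problem}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ML}{\mathrm{MLdeg}}

\begin{document}

\maketitle

\begin{abstract}
Ho\c sten, Khetan and Sturmfels bounded the maximum likelihood degree of a
complete intersection in terms of the degrees of its equations. For all degrees
and dimensions, models are constructed on which this bound is attained by real
critical points, for every positive data vector simultaneously. This extends
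Varchenko's reality theorem from linear models to all multidegrees. If some degree
is at least three, the bound is also sharp for critical points in the probability
simplex, up to a factor depending only on the codimension. The bound is refined
for arbitrary varieties, and the case of equality is determined.
\end{abstract}

\section{Introduction}

An algebraic model for discrete data is the part of a real variety
$V\subset\pp^n$ that lies in the open probability simplex $\Delta_n$.
It is fitted to a positive data vector $u$ by maximizing
$$ L_u \,\,=\,\, p_0^{u_0}p_1^{u_1}\cdots p_n^{u_n}\,/\,p_+^{u_+},
\qquad \hbox{where } p_+=\textstyle\sum p_i \hbox{ and } u_+=\sum u_i. $$
We may rescale $u$ so that $u\in\Delta_n$. Put $\HH=\{p_0\cdots p_n\,p_+=0\}$.
A {\em critical point} will mean a critical point of $\log L_u$ on
$V_{reg}\setminus\HH$. The number of complex critical points for generic $u$ is
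the {\em maximum likelihood (ML) degree} $\ML(V)$.

Fix integers $1\le r<n$ and $d_1,\ldots,d_r\ge 1$, and set $m=n-r$. Let $h_k$ be
the complete homogeneous symmetric polynomial of degree $k$, with $h_0=1$ and
$h_k=0$ for $k<0$. We write
$$ D \,=\, h_m(1,d_1,\ldots,d_r) \qquad\hbox{and}\qquad N \,=\, D\,d_1d_2\cdots d_r. $$
Ho\c sten, Khetan and Sturmfels \cite[Theorem 5]{HKS} proved that a complete
intersection of degrees $d_1,\ldots,d_r$ has ML degree at most $N$, and that
generic equations give equality. Their theorem counts complex points for generic
data. Our main result is that {\bf all} $N$ points can be real and distinct for
{\bf all} positive data. We also estimate how many of them can be probability
distributions, and we say exactly which equations give equality.

These three questions can be seen in the pencil of circles
$$ p_0^2+p_1^2+p_2^2 \,\,=\,\, \gamma\,(p_0+p_1+p_2)^2, $$
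for which $N=6$. If $1/2<\gamma<1$, then the coordinate lines cut the circle into
six arcs. Whatever the positive data, $|L_u|$ has a maximum on each arc, so all
critical points are real. If $1/3<\gamma<1/2$, then the circle lies in $\Delta_2$,
and its six points on the medians are critical for $u=(1,1,1)$. For
$\gamma=1/2$ the circle touches the three edges, and the ML degree drops to three
\cite[Example 4]{HKS}. Counting arcs is not enough in higher degree. A smooth
plane cubic has at most two real components and at most nine points on the
coordinate lines, while $N=12$.

The complex count has been extended in several ways. Huh \cite{Huh} identified it
with a signed Euler characteristic in the smooth case, and Budur and Wang
\cite{BW} bounded it by intersection cohomology in general. Huh and Sturmfels
\cite[Remark 1.13]{HS} note that the bound $N$ also holds for varieties of
codimension $r$ with further equations of lower degree. For generic sparse
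equations, the ML degree is a mixed volume \cite{LNRW}. On the real side, Varchenko
\cite{Var} proved that a real linear model has only real critical points for
positive data, one in each bounded region. Reality is also known for the squared
Grassmannian of lines \cite{Fri} and for squared linear models \cite{FSW}. These
results are proved by counting regions; see \cite[\S 4]{CHKS} for that method.
For exponents of arbitrary sign there is a negative result in a related setting.
In $\pp^n$ with $n\ge3$, the only smooth hypersurfaces transverse to the coordinate
strata whose logarithmic Gauss map is totally real are hyperplanes \cite{BMRS}.

The plan of the paper is the following. Section 2 replaces the bound $N$ by
$D\deg V-\deg\Sigma$, where $\Sigma$ is an explicit degeneracy locus and $V$ need
not be a complete intersection (Theorem \ref{bound}). The value $N$ is attained
precisely when $\Sigma$ is empty. Section 3 constructs the polynomials from which
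our models are built.

Section 4 contains the main result, Theorem \ref{real}. For every multidegree there
is an open set of models that have $N$ distinct real critical points for each
$u\in\Delta_n$. The difficulty is to control the critical points uniformly as $u$
approaches the boundary of the simplex.

In Section 5 we turn to positive solutions. If $d=\max d_i\ge3$, then at least
$\max\{4^{-r},(1-1/d)^n\}\cdot N$ critical points can lie in $\Delta_n$, and there
can be at least $2^{-n-r}N$ local maxima (Theorem \ref{positive}). We do not
determine the exact maximum of either number.

\section{The Bound and its Equality Case}

Let $V\subset\pp^n$ be reduced of pure dimension $m$, with no component in $\HH$.
Let $g_1,\ldots,g_r$ be forms of degrees $d_1,\ldots,d_r$ that vanish on $V$, and
whose gradients are linearly independent at a general point of each component.
They need not generate the ideal of $V$. Following \cite{HKS}, consider the matrix
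$$ \tilde J \,\,=\,\, \begin{bmatrix}
p_0 & \cdots & p_n\\
p_0\,\partial g_1/\partial p_0 & \cdots & p_n\,\partial g_1/\partial p_n\\
\vdots & & \vdots\\
p_0\,\partial g_r/\partial p_0 & \cdots & p_n\,\partial g_r/\partial p_n
\end{bmatrix}, $$
and put $\Sigma=\{p\in V:\mathrm{rank}\,\tilde J(p)\le r\}$. By the degree of an
algebraic set we mean the sum of the degrees of its irreducible components, of all
dimensions.

\begin{thm}\label{bound}
We have
$$ \ML(V) \,\,\le\,\, D\cdot\deg V-\deg\Sigma, $$
and $\ML(V)=D\cdot\deg V$ if and only if $\,\Sigma=\emptyset$. In that case $V$ is
the smooth complete intersection $\mathcal V(g_1,\ldots,g_r)$, no positive data
vector has more than $N$ critical points, and whenever there are $N$ they are
nondegenerate.
\end{thm}

For the circle with $\gamma=1/2$, the set $\Sigma$ consists of the three points of
tangency, and the bound is the true value $6-3$. For a general twisted cubic, take
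two general quadrics containing it. Their gradients are dependent at the two points
where the residual line meets the curve. The bound improves from $N=20$ to
$5\cdot3-2=13$, which is again the true value \cite[Remark 1.13]{HS}.
For scaled toric varieties, an analogous criterion for equality is given by the
principal $A$-determinant \cite{ABB}.

\begin{proof}[Proof of Theorem \ref{bound}]
Set $d_0=1$, and let $Y$ be the bundle of rank one quotients of
$E=\bigoplus_{i=0}^r\mathcal O_V(d_i)$. It has pure dimension $n$. Let $\zeta$ be
the class of $\mathcal O_Y(1)$ and $H$ the pullback of the hyperplane class.
All summands of $E$ are very ample, so $\mathcal O_Y(1)$ embeds $Y$ in a projective
space. The relation $\prod_i(\zeta-d_iH)=0$ gives
$$ \deg Y \,=\, \zeta^n \,=\, h_m(d_0,\ldots,d_r)\deg V \,=\, D\deg V. $$
The columns of $\tilde J$ are sections of $E$. They define a linear projection
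$$ \pi: Y\dashrightarrow\pp^n,\qquad (p,\lambda)\mapsto\lambda\,\tilde J(p), $$
whose base locus $W$ maps onto $\Sigma$.

Let $V^\circ=V\setminus(\HH\cup\Sigma)$. This set lies in $V_{reg}$, and it contains
every $p\in V\setminus\HH$ at which the gradients are independent. Indeed, at such
a point the last $r$ rows of $\tilde J$ are independent and have coordinate sum zero
by Euler's relation, while the first row has sum $p_+\neq0$. Thus $V^\circ$ is
dense in $V$.

The data for which a given point $p\in V_{reg}\setminus\HH$ is critical form a
$\pp^r$, and for $p\in V^\circ$ this is the row span of $\tilde J(p)$
\cite[Propositions 2 and 3]{HKS}. So the critical points in $V^\circ$ correspond
bijectively to the points of $\pi^{-1}(u)$ over $V^\circ$. Let $u$ be generic.
Then $\pi^{-1}(u)$ is finite. Since $\dim(V\setminus V^\circ)+r<n$, no critical
point lies in $V\setminus V^\circ$, and no point of $\pi^{-1}(u)$ lies over it.
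Hence $\ML(V)=\#\pi^{-1}(u)$.

The disjoint union $W\cup\pi^{-1}(u)$ is the intersection of $Y$ with a linear
space. By the refined B\'ezout theorem \cite[\S 12.3]{Ful}, such an intersection has
degree at most $\deg Y$. Therefore
$$ \ML(V)+\deg W \,\,\le\,\, D\deg V. $$
Each component $Z$ of $\Sigma$ is the image of a component $W_Z$ of $W$. Let $a$ and
$b$ be the dimensions of $Z$ and $W_Z$. The classes $H$ and $\zeta-H$ are base point
free, so $\zeta^b\cdot W_Z\ge H^a\zeta^{b-a}\cdot W_Z\ge\deg Z$. This gives
$\deg W\ge\deg\Sigma$ and proves the inequality.

Suppose that $\Sigma=\emptyset$. Then $\pi$ is a finite morphism of degree
$D\deg V$, so this number is the ML degree. The gradients are independent along all
of $V$. Hence $V$ is smooth, and it is open and closed in
$\mathcal V(g_1,\ldots,g_r)$. The zero set of fewer than $n$ forms in $\pp^n$ is
connected, so it equals $V$. Now $\pi$ is a finite morphism of degree $N$ between
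smooth varieties, and all its fibers have length $N$. A fiber with $N$ distinct
points is reduced. Over $V\setminus\HH$ the fiber is defined by the Lagrange
equations, whose simple solutions are the nondegenerate critical points.
\end{proof}

We shall use Theorem \ref{bound} to certify that a list of critical points is complete.

\begin{cor}\label{certify}
Let $g_1,\ldots,g_r$ be any forms of degrees $d_1,\ldots,d_r$. Suppose that for each
$u\in\Delta_n$ there are $N$ distinct points of
$\mathcal V(g_1,\ldots,g_r)\setminus\HH$ at which the gradients are independent and
$L_u$ is critical. Then $\mathcal V(g_1,\ldots,g_r)$ is a smooth complete
intersection of ML degree $N$. For each $u\in\Delta_n$, these points are nondegenerate
and they are the only complex critical points.
\end{cor}

\begin{proof}
Let $V$ be the union of the components that contain such a point. B\'ezout's theorem
gives $\deg V\le d_1\cdots d_r$. Since $\Delta_n$ is Zariski dense, we have
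$N\le\ML(V)\le N-\deg\Sigma$. Hence $\Sigma=\emptyset$.
\end{proof}

\section{Sums of Univariate Polynomials}

Our equations are built by adjoining one variable at a time, each on its own scale.
This is the small parameter method of real algebraic geometry, in the tradition of
Harnack and Viro. An induction on the number of variables was used by Kozhasov
\cite{Koz} to construct symmetric tensors with only real eigenvectors. We have to keep
track of a flag of coordinate subspaces and of certain signs.

\begin{df}
Let $f,G_1,\ldots,G_s$ be smooth real functions of $x_1,\ldots,x_k$, and put
$\Lambda=f+\sum\lambda_lG_l$. A {\em stationary point} of the problem
$(f\,|\,G_1,\ldots,G_s)$ is the $x$-part of a real solution, with invertible
Jacobian, of the square system
\begin{equation}\label{kkt}
G_1=\cdots=G_s=0,\qquad x_\nu\,\partial_\nu\Lambda=0\quad(\nu=1,\ldots,k).
\end{equation}
Let $S=\{\nu:x_\nu\ne0\}$ be the support of $x$. The Jacobian is block triangular,
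so being stationary amounts to three conditions:
\begin{itemize}
\item the restrictions of the $G_l$ to $\rr^S$ have independent differentials at $x$;
\item $x$ is a nondegenerate critical point of $f$ on $\{G=0\}\cap\rr^S$;
\item $\partial_\nu\Lambda\ne0$ for all $\nu\notin S$.
\end{itemize}
We call $x$ {\em admissible} if moreover $x\ge0$ and $\partial_\nu\Lambda<0$ for all
$\nu\notin S$. An admissible point is a {\em peak} if it is a local maximum of $f$ on
$\{G=0\}\cap\rr^S$.
\end{df}

By the implicit function theorem on $\rr^S$, points of all three kinds persist, with
the same support, under $C^2$-small changes of the functions. They are preserved by
positive rescalings of the variables. Replacing $f$ by $\psi\circ f$ multiplies the
$\partial_\nu\Lambda$ and the restricted Hessian by $\psi'$. So this preserves
stationary points if $\psi'\neq0$, and admissible points and peaks if $\psi'>0$.

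We regard $\rr^k$ as the span of the first $k$ unit vectors in $\rr^n$. Set
$d_{r+1}=1$ and
$$ e_i=d_i-1,\qquad b_i=\lfloor e_i/2\rfloor,\qquad c_i=b_i+1=\lceil d_i/2\rceil. $$
For $r\le k\le n$ we put $\rho_k=d_1\cdots d_r\,h_{k-r}(e_1,\ldots,e_r)$. These are
the classical polar degrees of a smooth complete intersection. Comparing coefficients
of $z^m$ in
$$ \frac1{1-z}\prod_{i=1}^r\frac1{1-d_iz}
\,\,=\,\,\sum_{q\ge0}h_q(e_1,\ldots,e_r)\frac{z^q}{(1-z)^{q+r+1}} $$
gives the identity
\begin{equation}\label{polar}
N \,\,=\,\, \sum_{k=r}^n\binom nk\rho_k.
\end{equation}

\begin{prop}\label{sums}
There exist $G_1,\ldots,G_{r+1}\in\rr[x_1,\ldots,x_n]$ of degrees
$d_1,\ldots,d_{r+1}$, where $G_{r+1}=1-\sum\kappa_\nu x_\nu$ and all $\kappa_\nu>0$,
with the following properties.
\begin{itemize}
\item[(a)] For $r\le k\le n$, the problem $(x_k\,|\,G_1,\ldots,G_r)$, restricted to
$\rr^k$, has at least $\rho_k$ stationary points of full support.
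\item[(b)] The problem $(G_{r+1}\,|\,G_1,\ldots,G_r)$ on $\rr^n$ has at least
$b_1\cdots b_r\,D$ admissible points, and at least
$b_1\cdots b_r\,h_m(1,c_1,\ldots,c_r)$ peaks.
\end{itemize}
\end{prop}

\begin{proof}
We define the restrictions of the $G_i$ to $\rr^k$ by induction on $k$. For each
$i=1,\ldots,r+1$ we also produce a finite set $\mathcal S_i$ of stationary points of
$\Pi_i=(G_i\,|\,G_1,\ldots,G_{i-1})$ at which $G_i\neq0$. It will contain at least
\begin{equation}\label{counts}
\begin{array}{ll}
d_1\cdots d_{i-1}\,h_{k-i+1}(e_1,\ldots,e_i) & \hbox{points of full support,}\\
b_1\cdots b_{i-1}\,h_{k-i+1}(d_1,\ldots,d_i) & \hbox{admissible points,}\\
b_1\cdots b_{i-1}\,h_{k-i+1}(c_1,\ldots,c_i) & \hbox{peaks.}
\end{array}
\end{equation}
The first of these is the complex count of Nie and Ranestad \cite{NR}.
For $k=0$ take all $G_i=1$, with $\mathcal S_1=\rr^0$ and $\mathcal S_i=\emptyset$
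for $i>1$.

Suppose that the $G_i$ and $\mathcal S_i$ are given for $x\in\rr^{k-1}$. Let
$$ P_i(\tau) \,\,=\,\, -M\,\tau\,(1-\tau)(2-\tau)\cdots(e_i-\tau). $$
Then $P_i(0)=0$ and $P_i'(0)<0$. The derivative $P_i'$ has $e_i$ simple positive
roots, and $b_i$ of them are local maxima of $P_i$. Choose $M>0$ so large that, for all
$i$ and all $x^*\in\mathcal S_i$, the equation
\begin{equation}\label{roots}
G_i(x^*)+P_i(\tau)\,=\,0
\end{equation}
has $d_i$ simple real roots, close to $0,1,\ldots,e_i$. None of them is zero, because
$G_i(x^*)\neq0$. The sign of $P_i'$ alternates along these roots. For small
$\sigma>0$ we extend $G_i$ to $\rr^k$ by the formula
$$ G_i(x)+P_i(x_k/\sigma^i). $$
The new problem $\Pi_i$ has two families of stationary points.

\smallskip
\noindent{\sl First family.} Substitute $x_k=\sigma^i\tau$. As $\sigma\to0$, the problem
converges coefficientwise to
$$ \bigl(\,G_i(x)+P_i(\tau)\,\,\big|\,\,G_1(x),\ldots,G_{i-1}(x)\,\bigr). $$
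Each $x^*\in\mathcal S_i$ gives $d_i$ stationary points $(x^*,\tau^*)$ of the limit,
where $\tau^*=0$ or $P_i'(\tau^*)=0$. The objective does not vanish there, since the
roots of (\ref{roots}) are simple and nonzero. If $x^*$ has full support, then so do
$e_i$ of these points. If $x^*$ is admissible, then all $d_i$ are admissible. If $x^*$ is a
peak, then $c_i$ of them are peaks.

\smallskip
\noindent{\sl Second family.} Let $i\ge2$. Substitute $x_k=\sigma^{i-1}\tau$ and
multiply the objective by $\sigma^{d_i}$. The problem now converges to
$$ \bigl(\,M(-\tau)^{d_i}\,\,\big|\,\,G_1(x),\ldots,G_{i-2}(x),\,
G_{i-1}(x)+P_{i-1}(\tau)\,\bigr). $$
Take $x^*\in\mathcal S_{i-1}$ and one of the $d_{i-1}$ roots $\tau^*$ of
$G_{i-1}(x^*)+P_{i-1}(\tau)$. Near $(x^*,\tau^*)$, the last constraint expresses
$\tau$ as a nonvanishing function of $G_{i-1}(x)$. Eliminating $\tau$ leaves the problem
$(\psi\circ G_{i-1}\,|\,G_1,\ldots,G_{i-2})$, where
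$$ \psi'\bigl(G_{i-1}(x^*)\bigr)\,\,=\,\,
M d_i\,(-\tau^*)^{d_i-1}/P_{i-1}'(\tau^*)\,\,\ne\,\,0. $$
This number is also the multiplier of the last constraint, so the elimination does
not change the derivatives $\partial_\nu\Lambda$ for $\nu<k$. Hence $(x^*,\tau^*)$ is
stationary, with nonzero objective, and it has full support if $x^*$ does. The sign of
$\psi'$ alternates along the $e_{i-1}$ largest roots, which are positive. So at least
$b_{i-1}$ roots satisfy both $\tau^*>0$ and $\psi'>0$. For these roots, the point
$(x^*,\tau^*)$ is admissible, or a peak, whenever $x^*$ is.

\smallskip
All these points persist for small $\sigma>0$, and they form the new set
$\mathcal S_i$. The families are disjoint, since $x_k=O(\sigma^i)$ on the first, while
$x_k/\sigma^{i-1}$ has nonzero limits on the second. The counts (\ref{counts}) follow from
$$ h_q(z_1,\ldots,z_i)\,=\,z_i\,h_{q-1}(z_1,\ldots,z_i)+h_q(z_1,\ldots,z_{i-1}). $$

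The argument for the second family with $i=r+1$ applies equally to the objective
$\tau=x_k/\sigma^r$. For small $\sigma$ it gives $d_r$ stationary points of
$(x_k\,|\,G_1,\ldots,G_r)$ for each point of the old set $\mathcal S_r$. At least
$\rho_k$ of them have full support. Later steps do not change the restrictions to $\rr^k$,
so (a) holds. Part (b) is (\ref{counts}) for $k=n$ and $i=r+1$.
\end{proof}

\section{Models that are Real for All Data}

We now come to the main result.

\begin{thm}\label{real}
For all $n>r\ge1$ and all $d_1,\ldots,d_r\ge1$, there is a nonempty Euclidean open set
of tuples $(g_1,\ldots,g_r)$ of real forms of these degrees with the following property.
The variety $V=\mathcal V(g_1,\ldots,g_r)$ is a smooth complete intersection, and for
{\bf every} $u\in\Delta_n$ it has exactly $N=D\,d_1\cdots d_r$ complex critical points.
They are all real and nondegenerate, and exactly one of them lies in $\Delta_n$.
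\end{thm}

In particular, the equations can be taken with rational coefficients. The map $\pi$ of
Section 2 is an unramified covering over the simplex. So the solutions of the likelihood
equations are $N$ real analytic functions on all of $\Delta_n$ that never collide, and
one of them is the maximum likelihood estimate.

If all $d_i=1$, then $N=\binom nr$, and we recover Varchenko's theorem for generic
linear models. In general, the model will contain $\rho_k$ small pieces on which the
coordinate hyperplanes look like a generic arrangement in $\rr^{n-k}$. Each piece
carries $\binom nk$ critical points, in accordance with (\ref{polar}). For a cubic
hypersurface in $\pp^4$ the count reads
$$ 120 \,\,=\,\, 4\cdot3\,+\,6\cdot6\,+\,4\cdot12\,+\,1\cdot24. $$

We need a perturbation statement that is uniform in $u$. The implicit function theorem
does not provide it, because even for a linear model two critical points can merge as
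$u$ tends to $\partial\Delta_n$. We use the Brouwer degree instead, together with the
bound on multipliers that is familiar from Slater's condition in convex optimization.
Below, a ball in $\rr^0$ is a point with empty boundary.

\begin{lem}\label{uniform}
Let $f_0(\xi)$ be a smooth function on a closed ball $B\subset\rr^s$. Suppose that the
center is its only critical point and is nondegenerate. Let $\ell_0,\ldots,\ell_n$ be
affine functions of $y\in\rr^j$ such that $R=\{\ell_0>0,\ldots,\ell_n>0\}$ is nonempty
and bounded. Let $K$ be a closed ball containing $\overline R$ in its interior.
Then there is $\delta>0$ with the following property. If $f$ and $\tilde\ell_i$ are
smooth functions on $B\times K$ at $C^1$-distance less than $\delta$ from $f_0$ and
$\ell_i$, then for every $u\in\Delta_n$ the function
$\,f+\sum_iu_i\log\tilde\ell_i\,$ has a critical point in the interior of $B\times K$
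at which all $\tilde\ell_i$ are positive.
\end{lem}

\begin{proof}
Fix $y^0\in R$, and put $\alpha=\min_i\ell_i(y^0)>0$ and $C=1+\mathrm{diam}\,K$.
Since $\overline R=\{\ell_0\ge0,\ldots,\ell_n\ge0\}$, the function $\min_i\ell_i$ is
negative on $\partial K$. We can therefore choose $\delta>0$, independently of $u$,
such that $C\delta\le\min\{1,\alpha/2\}$ and
\begin{equation}\label{delta}
|\nabla f_0|>\delta\,(1+4/\alpha)\,\hbox{ on }\partial B,
\qquad \min_i\ell_i<-\delta\,\hbox{ on }\partial K.
\end{equation}

Now fix $u\in\Delta_n$. For $t\in[0,1]$ set
$$ f^t=(1-t)f_0+tf,\qquad \ell_i^t=(1-t)\ell_i+t\tilde\ell_i,\qquad
F^t=f^t+\textstyle\sum_i u_i\log\ell_i^t. $$
Let $Z$ be the set of all $(t,\xi,y)\in[0,1]\times B\times K$ at which every
$\ell^t_i$ is positive and $\nabla F^t=0$. At a point of $Z$, put $w_i=u_i/\ell_i^t>0$
and $w=\sum w_i$. Since $\ell_i$ is affine, we have
$\langle\nabla_y\ell_i^t,\,y^0-y\rangle\ge\alpha-\ell_i^t-C\delta$. Using
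$\sum w_i\ell_i^t=1$, we get
$$ 0\,\,=\,\,\langle\nabla_yF^t,\,y^0-y\rangle\,\,\ge\,\,
-C\delta+(\alpha-C\delta)\,w-1. $$
Hence $w\le4/\alpha$. This has two consequences. First, $\ell_i^t\ge\alpha u_i/4$ on
$Z$, so $Z$ is compact. Second, the equation $\nabla_\xi F^t=0$ gives
$|\nabla f_0(\xi)|\le\delta(1+4/\alpha)$. By (\ref{delta}), no point of $Z$ has
$\xi\in\partial B$ or $y\in\partial K$.

Let $\Omega_t$ be the part of the interior of $B\times K$ where all $\ell_i^t>0$. We
have shown that $Z$ is a compact subset of $\bigcup_t\{t\}\times\Omega_t$, which is open
in $[0,1]\times\rr^{s+j}$. By excision and homotopy invariance, the Brouwer degree of
$\nabla F^t$ on $\Omega_t$ is locally constant in $t$, and hence constant.

The function $\sum u_i\log\ell_i$ has negative definite Hessian on the bounded region
$R$, and it tends to $-\infty$ at $\partial R$. So $F^0$ has exactly one critical
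point in $\Omega_0$, and it is nondegenerate. The degree is therefore $\pm1$, and
$\nabla F^1$ has a zero in $\Omega_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}]
Take $G_1,\ldots,G_r$ from Proposition \ref{sums}, and let $X\subset\rr^n$ be their zero
set. For each $k=r,\ldots,n$, mark $\rho_k$ points of $X\cap\rr^k$ as in part (a), and
say that they have {\em level} $k$. After an affine change of the variables
$x_1,\ldots,x_r$ alone, we may assume that one point of level $r$ is the origin and that
the others have $x_r\ne0$. A marked point $z\neq0$ of level $k$ then satisfies
$z_k\neq0$, and it is a nondegenerate critical point of $x_k$ on $X\cap\rr^k$. In
particular, points of different levels are distinct.

Choose a real matrix $(a_{il})_{0\le i,l\le n}$ whose column $0$ is positive with sum
one, whose other columns have sum zero, and which is otherwise generic. Any $n$ of its
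rows can be varied freely, and the determinant is, up to sign, an $n\times n$ minor. So
all minors are nonzero. Put $x_0=1$. For $\epsilon>0$, the formula
\begin{equation}\label{coords}
p_i \,\,=\,\, \sum_{l=0}^n a_{il}\,\epsilon^{-l}x_l \qquad (i=0,\ldots,n)
\end{equation}
identifies $\rr^n$ with the affine space $\{p_+=1\}$. Let $g_i$ be the form of degree
$d_i$ that agrees with $G_i$ on this space. We examine $L_u$ near each marked point $z$.
Let $k$ be its level, and set $j=n-k$.

Suppose first that $z\ne0$. The restrictions of $G_1,\ldots,G_r$ to $\rr^k$ have
independent differentials at $z$. Hence $X$ has a chart $(\xi,\eta)$ centered at $z$,
where $\xi$ consists of $k-r$ affine functions of $x_1,\ldots,x_k$ and
$\eta_l=x_{k+l}/x_k$ for $l=1,\ldots,j$. The function $f_0(\xi)=\log|x_k(\xi,0)|$ has a
nondegenerate critical point at $\xi=0$. Fix a small ball $B$ around $0$ containing no other
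critical point of $f_0$. Substituting $\eta_l=\epsilon^ly_l$ into (\ref{coords}) gives
$p_i=\epsilon^{-k}x_k\,\tilde\ell_i$, where
$$ \tilde\ell_i\,=\,\ell_i(y)+\sum_{l<k}a_{il}\,\epsilon^{k-l}\,\frac{x_l}{x_k}
\qquad\hbox{and}\qquad \ell_i(y)\,=\,a_{ik}+\sum_{l=1}^ja_{i,k+l}\,y_l. $$
Put $f=\log|x_k|$. Since $u_+=1$, we find
\begin{equation}\label{local}
\log|L_u| \,\,=\,\, \hbox{constant}\,+\,f\,+\,\sum_{i=0}^nu_i\log|\tilde\ell_i|.
\end{equation}
For any fixed ball $K\subset\rr^j$ and small $\epsilon$, the set $B\times K$ maps into
the chart. As $\epsilon\to0$, we have $f\to f_0$ and $\tilde\ell_i\to\ell_i$ in
$C^1(B\times K)$.

Suppose next that $z=0$, so that $k=r$ and $j=m$. Near the origin, $X$ is a graph on which
$x_1,\ldots,x_r$ are smooth functions of $x_{r+1},\ldots,x_n$ vanishing at $0$.
Substitute $x_{r+l}=\epsilon^{r+l}y_l$. Then $x_1,\ldots,x_r$ are $O(\epsilon^{r+1})$ in
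$C^1(K)$. So (\ref{local}) holds with no variables $\xi$, with $f=f_0=0$, and with
$$ \tilde\ell_i\,=\,p_i\,\,\longrightarrow\,\,
\ell_i(y)\,=\,a_{i0}+\sum_{l=1}^ma_{i,r+l}\,y_l \qquad\hbox{in }C^1(K). $$

In both cases the $n+1$ hyperplanes $\{\ell_i=0\}$ are in general position in $\rr^j$,
because the minors of $(a_{il})$ are nonzero. They have $\binom nj=\binom nk$ bounded
regions. For $j=0$ the $\ell_i$ are nonzero constants, and the one region is $\rr^0$.
For each bounded region we apply Lemma \ref{uniform}, after multiplying both $\ell_i$
and $\tilde\ell_i$ by the sign of $\ell_i$ on that region. There are finitely many
marked points and regions, and the functions $f,\tilde\ell_i$ do not depend on $u$. So a
single $\epsilon>0$ satisfies all the hypotheses. Fix this $\epsilon$.

For every $u\in\Delta_n$ we obtain one real critical point for each pair of a marked
point and a bounded region. We may take the charts at different marked points to be
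disjoint. Within one chart, different regions give different sign vectors
$(\mathrm{sign}\,\tilde\ell_i)$. So the points are distinct, and by (\ref{polar}) there
are $N$ of them. They lie outside $\HH$, and the gradients of the $g_i$ are independent
there. By Corollary \ref{certify}, $V$ is a smooth complete intersection, these points
are nondegenerate, and there are no other complex critical points.

For $z\ne0$ we have $\sum_i\ell_i=0$. Thus the $p_i$ have mixed signs at the
corresponding critical points. For $z=0$ we have $\sum_i\ell_i=1$, so the region where
all $\ell_i>0$ is bounded, and it contains $y=0$. Hence exactly one critical point lies
in $\Delta_n$.

Finally, keep $\epsilon$ fixed and vary the coefficients of the $G_i$ slightly. By the
implicit function theorem, the same coordinates give charts on the new zero set, and
$f,\tilde\ell_i$ vary continuously in $C^1(B\times K)$. The hypotheses of
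Lemma \ref{uniform} are strict inequalities, so they continue to hold. The argument
therefore applies to an open set of tuples.
\end{proof}

\section{Critical Points in the Simplex}

The models of Theorem \ref{real} have a single positive critical point, as linear
models do. We now ask for as many as possible. Let $N_{\rm pos}$ be the largest number
of nondegenerate critical points in $\Delta_n$, taken over all real smooth complete
intersections of degrees $d_1,\ldots,d_r$ and all positive integer data. Define
$N_{\rm max}$ in the same way, counting only local maxima. Nondegenerate critical
points survive a perturbation of $u$, so $N_{\rm max}\le N_{\rm pos}\le N$.

\begin{thm}\label{positive}
If $\,d=\max\{d_1,\ldots,d_r\}\ge3$, then
$$ N_{\rm pos}\,\ge\,\max\bigl\{\,4^{-r},\,(1-1/d)^n\,\bigr\}\cdot N
\qquad\hbox{and}\qquad N_{\rm max}\,\ge\,2^{-n-r}N. $$
\end{thm}

In fixed codimension, then, $N$ equals $N_{\rm pos}$ up to a factor that is bounded
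independently of $n$ and of the degrees. In a fixed $\pp^n$, the ratio $N_{\rm pos}/N$
tends to one as $d$ grows, and $N_{\rm max}$ has the same order of magnitude as $N$.

The proof gives more precise numbers. For cubic hypersurfaces, (\ref{precise}) below yields
$(3^n-1)/2$ positive critical points and $2^n-1$ local maxima. In $\pp^4$ these numbers
are $40$ and $15$. For comparison, the experiments in \cite[\S 5]{HKS} found at most six
and three on the cubic in $\pp^4$ that describes a mixture of two coins.

\begin{proof}[Proof of Theorem \ref{positive}]
A nondegenerate critical point at which the gradients are independent persists, with
its Morse index, under small changes of the equations. Generic real equations define a
smooth complete intersection. So we need not check smoothness away from the points we
construct. We first show that, for all degrees,
\begin{equation}\label{precise}
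N_{\rm pos}\,\ge\,b_1\cdots b_r\,D
\qquad\hbox{and}\qquad
N_{\rm max}\,\ge\,b_1\cdots b_r\,h_m(1,c_1,\ldots,c_r).
\end{equation}
We let the data approach a vertex of the simplex. This is the logarithmic barrier method
\cite{FM}; for degenerations of data in likelihood geometry see \cite{ABF}.

Take the $G_i$ and the admissible points of Proposition \ref{sums}(b). Put
$p_\nu=\theta\kappa_\nu x_\nu$ for $\nu=1,\ldots,n$ and
$p_0=1-p_1-\cdots-p_n=1-\theta+\theta G_{r+1}$. Choose $\theta>0$ so small that $p_0>0$ at
all these points. They are then admissible for $(\log p_0\,|\,G_1,\ldots,G_r)$ in the
coordinates $p_1,\ldots,p_n$, and peaks remain peaks. Let
$\Lambda=\log p_0+\sum\lambda_lG_l$. For $u=(1,\mu,\ldots,\mu)$ the likelihood
equations are
$$ G_1=\cdots=G_r=0,\qquad p_\nu\,\partial_\nu\Lambda+\mu=0\quad(\nu=1,\ldots,n). $$
At $\mu=0$ this is the system (\ref{kkt}). So each admissible point, with support $S$,
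deforms to a simple real solution for small $\mu>0$. The coordinates $p_0$ and $p_\nu$
for $\nu\in S$ stay positive. For $\nu\notin S$ we have
$p_\nu=-\mu/\partial_\nu\Lambda>0$. We get distinct nondegenerate critical points
in $\Delta_n$.

The Hessian of $\log L_u$ at such a point is the restriction to the tangent space of
$$ v\,\,\mapsto\,\,\nabla^2\Lambda(v,v)-\sum_{\nu=1}^n\frac{\mu}{p_\nu^2}\,v_\nu^2 . $$
For $\nu\notin S$, the coefficient $\mu/p_\nu^2=(\partial_\nu\Lambda)^2/\mu$ tends to
infinity as $\mu\to0$. Suppose that the form is nonnegative on some unit tangent vector
for a sequence $\mu\to0$. A limit $v$ of these vectors lies in $\rr^S$, is tangent to
$\{G=0\}$, and satisfies $\nabla^2\Lambda(v,v)\ge0$. This is impossible at a peak. So
peaks deform to local maxima. Taking $1/\mu$ to be an integer and rescaling $u$ proves
(\ref{precise}).

Now order the degrees so that $d_1,\ldots,d_s\ge3$ and $d_{s+1},\ldots,d_r\le2$, where
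$s\ge1$. Apply (\ref{precise}) to the first $s$ degrees in $\pp^{m+s}$. Put
$q=p_0+\cdots+p_{m+s}$. For each $i>s$, add a coordinate $p_{m+i}$, any positive integer
$u_{m+i}$, and the equation $\prod_{a=1}^{d_i}(p_{m+i}-aq)=0$. In $\Delta_n$, the new
model consists of $d_{s+1}\cdots d_r$ disjoint copies of the old one. On each copy the
likelihood function is a constant multiple of the old one. Since $b_i\ge d_i/4$ for
$i\le s$, we obtain
$$ N_{\rm pos}\,\,\ge\,\,4^{-s}\,d_1\cdots d_r\,h_m(1,d_1,\ldots,d_s). $$
If a list $z$ of nonnegative numbers has an entry at least $3$, then
$h_k(z)\ge3h_{k-1}(z)$ for all $k$. For $0\le a\le2$ this implies
$h_m(z,a)=\sum_ia^ih_{m-i}(z)\le3h_m(z)$. Hence $D\le3^{r-s}h_m(1,d_1,\ldots,d_s)$, and
$N_{\rm pos}\ge4^{-r}N$. As $c_i\ge d_i/2$, the same argument gives
$N_{\rm max}\ge2^{-m}4^{-r}N=2^{-n-r}N$.

For the remaining bound, take the $\rho_n$ critical points of $x_n$ from
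Proposition \ref{sums}(a). Identify $\rr^n$ affinely with $\{p_+=1\}$ so that they all
lie in $\Delta_n$ and $p_0$ is a function of $x_n$ alone. They are nondegenerate critical
points of $\log p_0$, so they persist for $u=(1,\mu,\ldots,\mu)$ with $\mu$ small. Thus
$N_{\rm pos}\ge\rho_n$. We have $\rho_{k+1}\ge(d-1)\rho_k$, and therefore (\ref{polar}) gives
$$ N\,\,\le\,\,\rho_n\sum_{k=0}^n\binom nk(d-1)^{k-n}\,\,=\,\,\rho_n\,(1-1/d)^{-n}. $$
This completes the proof.
\end{proof}

Theorem \ref{positive} does not cover quadrics. For a single quadric the answer is exact.

\begin{ex}
Let $V$ be the sphere $\sum p_i^2=\gamma\,p_+^2$ with $1/(n+1)<\gamma<1/n$. Its real
points lie in $\Delta_n$, and $N=2^{n+1}-2$. The rows of $\tilde J$ span the same space
as $(p_i)$ and $(p_i^2)$. The rank drops only when all nonzero coordinates are equal,
and this does not happen on $V$ because $1/\gamma$ is not an integer. So
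$\Sigma=\emptyset$. The ray from the center of the simplex to the center of any
proper face meets $V$ in a point with exactly two distinct coordinates. At such a point
$(1,\ldots,1)$ lies in the row span of $\tilde J$. This gives $N$ critical points for
uniform data, and they are nondegenerate by Theorem \ref{bound}. Hence
$N_{\rm pos}=N$. \qed
\end{ex}

Two questions are left open by our constructions.

\begin{pr}
For which $n$ and $d_1,\ldots,d_r$ is $N_{\rm pos}=N$?
\end{pr}

\begin{pr}
For intersections of two quadrics, does $N_{\rm pos}/N$ stay bounded away from zero as
$n$ grows?
\end{pr}

\begin{thebibliography}{99}

\bibitem{ABF} D.~Agostini, T.~Brysiewicz, C.~Fevola, L.~K\"uhne, B.~Sturmfels and
S.~Telen: Likelihood degenerations, arXiv:2107.10518.

\bibitem{ABB} C.~Am\'endola, N.~Bliss, I.~Burke, C.~R.~Gibbons, M.~Helmer, S.~Ho\c sten,
E.~D.~Nash, J.~I.~Rodriguez and D.~Smolkin: The maximum likelihood degree of toric
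varieties, {\em J. Symbolic Comput.} {\bf 92} (2019) 222--242.

\bibitem{BMRS} E.~Brugall\'e, G.~Mikhalkin, J.-J.~Risler and K.~Shaw: Non-existence of
torically maximal hypersurfaces, arXiv:1506.02813.

\bibitem{BW} N.~Budur and B.~Wang: Bounding the maximum likelihood degree,
arXiv:1411.3486.

\bibitem{CHKS} F.~Catanese, S.~Ho\c sten, A.~Khetan and B.~Sturmfels: The maximum
likelihood degree, {\em Amer. J. Math.} {\bf 128} (2006) 671--697.

\bibitem{FM} A.~V.~Fiacco and G.~P.~McCormick: {\em Nonlinear Programming: Sequential
Unconstrained Minimization Techniques}, Wiley, 1968.

\bibitem{Fri} H.~Friedman: Likelihood geometry of the squared Grassmannian,
arXiv:2409.03730.

\bibitem{FSW} H.~Friedman, B.~Sturmfels and M.~Wiesmann: Squared linear models,
arXiv:2505.19351.

\bibitem{Ful} W.~Fulton: {\em Intersection Theory}, second edition, Springer, 1998.

\bibitem{HKS} S.~Ho\c sten, A.~Khetan and B.~Sturmfels: Solving the likelihood
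equations, {\em Found. Comput. Math.} {\bf 5} (2005) 389--407.

\bibitem{Huh} J.~Huh: The maximum likelihood degree of a very affine variety,
{\em Compos. Math.} {\bf 149} (2013) 1245--1266.

\bibitem{HS} J.~Huh and B.~Sturmfels: Likelihood geometry, arXiv:1305.7462.

\bibitem{Koz} K.~Kozhasov: On fully real eigenconfigurations of tensors,
{\em SIAM J. Appl. Algebra Geom.} {\bf 2} (2018) 339--347.

\bibitem{LNRW} J.~Lindberg, N.~Nicholson, J.~I.~Rodriguez and Z.~Wang: The maximum
likelihood degree of sparse polynomial systems, arXiv:2105.07449.

\bibitem{NR} J.~Nie and K.~Ranestad: Algebraic degree of polynomial optimization,
{\em SIAM J. Optim.} {\bf 20} (2009) 485--502.

\bibitem{Var} A.~Varchenko: Critical points of the product of powers of linear functions
and families of bases of singular vectors, {\em Compositio Math.} {\bf 97} (1995)
385--401.

\end{thebibliography}

\end{document}
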